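# Adaptation of the Projected Pólya Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected Pólya tree is a prior for circular data obtained by keeping only the direction of a planar vector whose distribution is a Pólya tree. Without projection, a tree with the customary parameters $\alpha m^\delta$ learns a density at no better than a logarithmic rate. In this article we prove that the projected tree, with the same fixed parameters, normal centring and no hyper-prior, is rate adaptive. Its posterior contracts at the minimax rate $n^{-\beta/(2\beta+1)}$, up to logarithmic factors, simultaneously for all Hölder exponents $0<\beta\le1$. This range is sharp: at every positive Lipschitz density, however smooth, the posterior error has exponent exactly $1/3$. The unobserved resultant length plays the role of a bandwidth, and for $\beta>1/2$ the posterior drives it to zero or infinity.

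## 1 Introduction

Many models for circular data regard an observed angle as the direction of a random vector in the plane. The length of that vector is not identified. It is usually treated as a computational device, to be imputed inside a Gibbs sampler and then discarded.

Nieto-Barajas and Núñez-Antonio (2021) applied this construction to a bivariate Pólya tree with parameters $\alpha m^\delta$ at level $m$. They observed that projection smooths the paths, gave a weak consistency result for $\delta>2$, and obtained good numerical performance with $\delta=1.1$. Nieto-Barajas (2022) extended the model to spheres and to regression. Projections are also known to regularise other random measures (Peres and Rams, 2016; Shmerkin and Suomala, 2018). What this smoothing is worth statistically has remained open, and we know of no contraction rate for a projected Pólya tree.

For ordinary Pólya trees, minimax rates hold when the parameters grow geometrically at a speed matched to the true smoothness (Castillo, 2017). Adaptation to an unknown $\beta\le1$ has been obtained with spike and slab variables (Castillo and Mismer, 2021) and with optional stopping (Castillo and Randrianarisoa, 2022). Ensembles of shifted trees with random depth also cover $\beta>1$ (Randrianarisoa, 2022). On the circle, Binette and Guillotte (2018) proved a general adaptation theorem for sieve priors, which gives the rate $(n/\log n)^{-\beta/(2\beta+2)}$ for their trigonometric mixtures. Each of these adaptive priors contains a component that selects the resolution. Agapiou and Castillo (2024) avoid such a component by designing series priors with heavy tails.

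In this work we show that the infinite projected Pólya tree needs no modification at all. For every $\alpha>0$ and $\delta>1$ it adapts to all $\beta\le1$, and to no higher smoothness. The precise statement is Theorem 1. Informally, the likelihood leaves the radial position of the mass free. Mass placed on one thin ring produces a rough circular density. Mass spread over many nested rings produces an average of independent trees, which is less variable. Both configurations have enough prior probability for the data to select them.

The proof has two main parts. The first is a lower bound on prior mass. It follows the "small ball and shift" scheme used for Gaussian priors (van der Vaart and van Zanten, 2008), with the shift replaced by multiplication by a function of the angle. The second part replaces the usual sieve condition of Ghosal, Ghosh and van der Vaart (2000). We show that, outside an event of exponentially small prior probability, a path that is close to the truth in a weak sense is close in $L^1$ to a set of small entropy.

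The article proceeds as follows. Section 2 recalls the bivariate tree. Section 3 defines the projected tree, states the main theorem and describes the geometry of the partition. Section 4 establishes the two prior properties just described, and Section 5 derives their posterior consequences. Section 6 contains some final comments.

We first fix notation. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a factor of the form $C(\log n)^C$. They may change between occurrences and depend only on the fixed quantities $\alpha,\delta,\mu,\beta,b,\mathcal C$ of Theorem 1. We write $x\asymp y$ if $c\le x/y\le C$, and $n$ is always large. A dyadic arc is one of the $2^j$ equal parts of $[0,2\pi)$. For an arc $I$, $|I|$ is its length, $tI$ is the concentric arc of length $\min(t|I|,2\pi)$, and $\operatorname{osc}_I g=\sup_I g-\inf_I g$. The norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the circle, and $\mathrm{TV}(F,G)=\sup_S|F(S)-G(S)|$. Finally, $\mathrm P$ and $\mathrm E$ refer to the prior, and $\|X\|_{(p)}=(\mathrm E|X|^p)^{1/p}$.

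## 2 Pólya tree

Let $F_0=\mathrm N_2(\mu,\mathbf I)$, with density $f_0$. The *quantile intervals* of level $m$ divide each coordinate axis into $2^m$ intervals of equal marginal probability. A *cell* of level $m\ge0$ is a product of two such intervals. Every cell $B$ has four children, and $A\prec B$ means that $A$ is one of them. For a cell of level $m$ we set $a_B=\alpha(m+1)^\delta$, where $\alpha>0$ and $\delta>1$.

**Definition 1** (Lavine, 1992; Nieto-Barajas and Núñez-Antonio, 2021). A random probability measure $F$ on $\mathbb R^2$ is a bivariate Pólya tree if the *splitting vectors* $(Y_A)_{A\prec B}$, where $Y_A=F(A\mid B)$, are independent over the cells $B$ and have distributions $\mathrm{Dir}(a_B,a_B,a_B,a_B)$.

We write
$$w_B=F(B),\qquad \sigma_B=w_B/\sqrt{a_B},\qquad F_B=F(\cdot\mid B),\qquad F_{0,B}=F_0(\cdot\mid B).$$
For fixed $x$, the successive products of $4Y_A$ over the cells containing $x$ form a martingale. It is bounded in mean square, because $\mathrm E(4Y_A)^2=1+3/(4a_B+1)$ for $A\prec B$. Its lower limit $W(x)$ is a version of $dF/dF_0$. In the same way, for $B$ of level $m$, the density $dF_B/dF_{0,B}$ has at each point of $B$ mean one and variance
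$$\kappa_m=\prod_{l>m}\{1+3/(4\alpha l^\delta+1)\}-1,$$
which tends to zero as $m\to\infty$.

**Lemma 1.** *Let $Y\sim\mathrm{Dir}(a,a,a,a)$ with $a\ge\alpha$.*

*(a) For $t\in\mathbb R^4$, $\mathrm E\exp\{\sum_it_i(Y_i-\frac14)\}\le\exp\{|t|^2/(2a)\}$. Hence $\|Y_i-\frac14\|_{(p)}\le C\sqrt{p/a}$ for $p\ge1$.*

*(b) If $e^{-o}\le t_i\le1$, the law of $(t_iY_i/\sum_kt_kY_k)_i$ has a density $q$ with respect to the law of $Y$, and $\mathrm E\,q(Y)^2\le\exp(4ao^2)$.*

*(c) For any probability vector $y$ and $0<\epsilon<1/2$, $\mathrm P\{Y_i\ge(1-\epsilon)y_i\text{ for all }i\}\ge\epsilon^{Ca}$.*

*Proof.* A $\mathrm{Be}(u,v)$ variable $X$ satisfies $\mathrm Ee^{t(X-\mathrm EX)}\le\exp[t^2/\{8(u+v+1)\}]$ (Marchal and Arbel, 2017). Hölder's inequality then gives (a).

For (b), represent $Y$ by normalising four independent gamma variables of shape $a$. Multiplying one of them by $t=e^{-x}\le1$ gives a likelihood ratio with second moment $\{t(2-t)\}^{-a}\le e^{ax^2}$. By Jensen's inequality, normalisation cannot increase the second moment.

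For (c), consider the vectors $(1-\epsilon)y+\epsilon z$, where $z$ is a probability vector with all $z_i\ge1/8$. They fill a volume $c\epsilon^3$, on which the Dirichlet density is at least $c(\epsilon/8)^{4a}$. $\diamond$

We also use the following inequality of Rio (2009). For martingale differences $X_i$ and $p\ge2$,
$$\Big\|\sum_iX_i\Big\|_{(p)}^2\le(p-1)\sum_i\|X_i\|_{(p)}^2.\tag{1}$$

## 3 Main model

### 3.1 Projected tree

With $e_\theta=(\cos\theta,\sin\theta)$, the *projected Pólya tree* is the random circular density
$$f(\theta)=\int_0^\infty W(re_\theta)f_0(re_\theta)\,r\,dr.$$
Let $f_B$ and $p_B$ be the corresponding projected densities of $F_B$ and $F_{0,B}$. Then $f=\sum_Bw_Bf_B$ for every finite partition of the plane into cells. Moreover, for every $\theta$,
$$\mathrm Ef_B(\theta)=p_B(\theta),\qquad \operatorname{Var}f_B(\theta)\le Cp_B(\theta)^2.\tag{2}$$

For $0<\beta\le1$, let $\mathcal H(\beta,b)$ be the set of circular densities $f^*$ such that $1/b\le f^*\le b$ and $\operatorname{osc}_If^*\le b|I|^\beta$ for every arc $I$. The minimax rate in $L^1$ for such Hölder classes is $n^{-\beta/(2\beta+1)}$ (e.g. Devroye and Györfi, 1985). We observe independent angles $\Theta_1,\dots,\Theta_n$ with density $f^*$, and denote their law by $P^*$. The posterior of $F$ has density $Z_n^{-1}\prod_i(f/f^*)(\Theta_i)$ with respect to the prior, where
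$$Z_n=\mathrm E\prod_{i=1}^n(f/f^*)(\Theta_i).$$

**Theorem 1.** *Fix $\alpha>0$, $\delta>1$ and $\mu\in\mathbb R^2$. Let $0<\beta\le1$, let $b>2\pi$, and let $\mathcal C$ be a compact subset of $\mathbb R^2\setminus\{0\}$. There is $\kappa<\infty$ such that the posterior probability of each event below tends to one in $P^*$-probability, uniformly over $f^*\in\mathcal H(\beta,b)$.*

*(a) Adaptation:*
$$\|f-f^*\|_1\le n^{-\beta/(2\beta+1)}(\log n)^\kappa.$$

*(b) Saturation, when $\beta=1$:*
$$\|f-f^*\|_1\ge n^{-1/3}(\log n)^{-\kappa}.$$

*(c) Degeneration of the resultant length, when $\beta>1/2$:*
$$F(\mathcal C)\le n^{-(2\beta-1)/(6\beta+3)}(\log n)^\kappa.$$

The prior depends neither on $n$ nor on $\beta$. Part (b) holds at each positive Lipschitz density, including the projected normal on which the prior is centred.

To see what projection contributes, place a univariate Pólya tree with parameters $\alpha m^\delta$ directly on the dyadic arcs. At level $m=\lceil2\log_2n\rceil$, at most $n$ arcs contain observations, and their true probability is $O(1/n)$. The other arcs are split under the posterior exactly as under the prior.

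Condition on the masses at that level. If the empty arcs carry mass less than $1/2$, the $L^1$ error is at least $c$. Otherwise, by the Paley–Zygmund inequality, the absolute mass differences between the two halves of these arcs sum to at least $cm^{-\delta/2}$ with probability at least $c$. For $f^*$ the same sum is $O(n^{-2\beta})$. The unprojected tree therefore has error at least $c(\log n)^{-\delta/2}$ with posterior probability bounded away from zero.

### 3.2 Geometry of the partition

A *proper rectangle* is a product $D$ of two bounded quantile intervals, possibly of different levels, with $\operatorname{dist}(0,D)\ge10\operatorname{diam}D$. Its *shadow* is the arc of directions of its points.

Fix a large level $m_0$ such that the unbounded cells of level at least $m_0$ miss both $\mathcal C$ and the disc of radius 20 about the origin. A cell of level at least $m_0$ is *proper* if it is a proper rectangle, and is a *side cell* if exactly one of its factors is unbounded. Cells of these two kinds are *ordinary*. All other cells are *special*.

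For an ordinary cell $B$, let $B^\flat$ be $B$ itself if $B$ is proper, and a fixed bounded child of $B$ otherwise. Let $\ell_B$ be the length of the shadow of $B^\flat$, and let $\theta_B$ be the direction of the centre of $B^\flat$. Let $I(B)$ be the dyadic arc containing $\theta_B$ with $\ell_B\le|I(B)|<2\ell_B$.

**Lemma 2.** *There are at most $C$ special cells per level, and descendants of ordinary cells are ordinary. Let $B$ be ordinary, and let $D$ be a descendant $j$ levels below $B$.*

*(a) $c3^{-j}\ell_B\le\ell_D\le C\ell_B$ and $I(D)\subset C(1+j)I(B)$. If $B$ is proper, then $\ell_D\asymp2^{-j}\ell_B$.*

*(b) The supremum and the variation of the function $p_B$ are at most $C/\ell_B$.*

*(c) For $i\ge1$, $p_B\le C2^{-i/2}/\ell_B$ outside the arc $Ci\,I(B)$.*

*(d) If $B$ is proper, it has two children $A,A'$ whose mean angles under $p_A$ and $p_{A'}$, measured along the shadow of $B$, differ by at least $c\ell_B$.*

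*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $\phi\circ\Phi^{-1}$ is concave and nonnegative. It follows that a bounded quantile interval has length less than one, and that the marginal density varies on it by a factor of at most two. Its descendants $j$ levels below thus have relative length $\asymp2^{-j}$.

From level $m_0$ onwards, the special cells are the four corner cells and the bounded cells with $\operatorname{dist}(0,B)<10\operatorname{diam}B$. The latter lie in a fixed disc, where cells of level $m$ have sides $\asymp2^{-m}$. This bounds their number. The claim about descendants follows from the definitions.

Consider next a proper rectangle $Q$ with sides $l_1,l_2$. Put $R=\operatorname{dist}(0,Q)$ and $X_i=\sup_Q|x_i|$, and suppose by symmetry that $l_1X_2\ge l_2X_1$. Since $\max(X_1,X_2)\ge7\operatorname{diam}Q$, we get $X_2\ge7l_2$. Hence $|x_2|\ge X_2/2$ throughout $Q$. The angle has gradient $(-x_2,x_1)/|x|^2$, so the shadow has length
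$$\ell(Q)\asymp\max(l_1X_2,\;l_2X_1)/R^2.\tag{3}$$
Consequently, a subrectangle whose sides are at least $t$ times those of $Q$ has shadow at least $ct\ell(Q)$. If its sides are at most $t$ times those of $Q$, its shadow is at most $Ct\ell(Q)$. This proves (a) for proper cells.

Under $F_0(\cdot\mid Q)$, condition on $x_2$. The angle is then monotone in $x_1$ and has density $g_1(x_1)|x|^2/|x_2|$, where $g_1$ is unimodal and bounded by $2/l_1$. Its supremum and variation are at most $CR^2/(l_1X_2)$. Averaging over $x_2$ proves (b) for proper rectangles.

For (d), take two children with the same second factor. Their first coordinates are ordered and have means at least $cl_1$ apart. The derivative $\partial\theta/\partial x_1$ has constant sign and size at least $cX_2/R^2$, so (d) follows. Part (c) is immediate for proper cells.

Finally, let $q_m=\Phi^{-1}(1-2^{-m})$, and consider a side cell, say $B=(\mu_1+q_m,\infty)\times B_2$. It is the union of the proper rectangles
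$$Q_i=(\mu_1+q_{m+i},\;\mu_1+q_{m+i+1}]\times B_2,\qquad i\ge0,$$
and $F_{0,B}(Q_i)=2^{-i-1}$. For $Q_i$ we have $l_1\asymp(m+i)^{-1/2}$ and $X_1\asymp R\asymp(m+i)^{1/2}$, while $l_2$ and $X_2$ do not depend on $i$. Since $\ell(Q_0)\asymp\ell_B$, (3) gives
$$c(1+i)^{-3/2}\ell_B\le\ell(Q_i)\le C\ell_B.$$
The closures of consecutive shadows meet. Summing the projected densities of the $Q_i$ with weights $2^{-i-1}$ therefore proves (b) and (c). The cell $D^\flat$ lies in some $Q_i$ with $i\le j$, and its sides are at least $c2^{-j}$ times those of $Q_i$. This proves (a). $\diamond$

## 4 Prior properties

Throughout this section $L=\lceil40\log n\rceil$.

### 4.1 Prior mass

**Proposition 1.** *Uniformly over $f^*\in\mathcal H(\beta,b)$, with $P^*$-probability tending to one,*
$$Z_n\ge\exp\{-\Lambda n^{1/(2\beta+1)}\}.$$

*Proof.* **Step 1: rings.** Let $K$ be the least power of two that is at least $n^{1/(2\beta+1)}$. Let $N$ be the least power of two that is at least $N_0\max(1,K^{1-2\beta})$, where $N_0$ is a large constant. Put
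$$H=\lceil K^{(2\beta-1)/(1+\delta)}\rceil,\qquad m_1=H+\lceil(\log n)^4\rceil,\qquad a=m_1^\delta.$$
Thus $H=1$ when $\beta\le1/2$, and $N$ is constant when $\beta\ge1/2$. In both cases $N\le K$ and
$$cK^{2\beta-1}\le Ha/N\le\Lambda K^{2\beta-1},\qquad(HN+m_1)a\le\Lambda K.\tag{4}$$
The last inequality uses $\beta\le1$.

Let $Q_{m,i}$ be the block of $(2i+1)^2$ cells of level $m$ centred on the cell containing the origin. The $H$ *rings*
$$Q_{m,N+1}\setminus Q_{m,N},\qquad m_1\le m<m_1+H,$$
are disjoint, because $Q_{m+1,N+1}\subset Q_{m,N}$. Let $\mathcal R$ be the family of their $8H(N+1)$ cells. These cells lie in the unit disc, are proper if $N_0$ is large, and have $\ell_B\asymp1/N$.

The cells of one ring have at most $C(1+N2^{-i})$ ancestors $i$ levels up. Once $2^i>N$, these ancestors lie in a central $3\times3$ block. Hence $\mathcal R$ has at most $C(HN+m_1)$ strict ancestors in total.

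Let $\mathcal D_j$ be the family of cells $j$ levels below $\mathcal R$. For $D\in\mathcal D_j$ with $j\le L$, we have $a_D\asymp a$ and $\ell_D\asymp r_j$, where $r_j=2\pi/(N2^j)$. Define
$$G=\frac1{|\mathcal R|}\sum_{B\in\mathcal R}F_B,\qquad v_D=G(D),\qquad \bar v_D=\frac{4^{-j}}{|\mathcal R|},\qquad g=\sum_{D\in\mathcal D_L}v_Dp_D.$$

The mean $\bar g=\mathrm Eg$ is the average of the projected densities of $F_0$ conditioned on each ring. The ring of level $m$ has $F_0$-mass $\asymp N4^{-m}$. Its inner and outer radial functions are $\asymp N2^{-m}$, have Lipschitz constants at most $CN2^{-m}$, and differ by $\asymp2^{-m}$. Therefore $c\le\bar g\le C$, and $\bar g$ has Lipschitz constant at most $CN$.

**Step 2: a small ball.** Take $p=\lceil\log n\rceil$. By (1), Lemma 1(a) and induction on $j\le L$,
$$\|v_D/\bar v_D-1\|_{(p)}^2\le Cp^2L/a\le C/\log n.$$
There are at most $n^C$ such cells, and $(n^C)^{1/p}\le e^C$. So, with probability tending to one, $1/2\le v_D/\bar v_D\le3/2$ for all of them. In that case $c\le g\le C$.

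We next apply (1) to the expansion
$$g-\bar g=\sum_{j<L}\sum_{D\in\mathcal D_j}v_D\sum_{A\prec D}(Y_A-\tfrac14)p_A.$$
For $\theta,\theta'$ in an arc $I$, it gives $\|g(\theta)-g(\theta')\|_{(p)}\le\omega(I)$, where
$$\omega(I)^2=CN^2|I|^2+\frac{Cp^2}a\sum_{j<L}\sum_{D\in\mathcal D_j}\bar v_D^2\sum_{A\prec D}(\operatorname{osc}_Ip_A)^2.$$

Put $j_*=\log_2(K/N)$, which is less than $L$. For a dyadic arc $I$ of length $r_j$, write $\tilde I=C_1I$. Here the odd integer $C_1$ is a constant chosen so that $\tilde I$ contains every shadow of a cell of $\mathcal D_j$ that meets $I$. These enlarged arcs have bounded overlap. By Lemma 2(b) and (4), for $j\le j_*$,
$$\sum_{|I|=r_j}\omega(\tilde I)^2\le CN^2r_j+\frac{\Lambda N}{Ha}\le\Lambda\nu_j,\qquad\text{where }\nu_j=r_j^{2\beta-1}+K^{1-2\beta}.$$

Let $g_K$ be the step function obtained by averaging $g$ over the dyadic arcs of length $r_{j_*}=2\pi/K$. The oscillation of $g_K$ on $\tilde I$ is a maximum of at most $K^2$ variables, each of norm $\|\cdot\|_{(p)}$ at most $\omega(\tilde I)$. Similarly, $\|g(\theta)-g_K(\theta)\|_{(2)}\le\omega(I)$ when $\theta\in I$ and $|I|=r_{j_*}$. It follows that
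$$\mathrm E\sum_{|I|=r_j}(\operatorname{osc}_{\tilde I}g_K)^2\le\Lambda\nu_j,\qquad\mathrm E\|g-g_K\|_2^2\le\Lambda K^{-2\beta}.$$

By Markov's inequality, after enlarging $\Lambda$, these bounds hold without the expectations for all $j\le j_*$, together with $c\le g\le C$, with probability at least $1/2$. Round $g_K$ up to multiples of $1/n$. On this event there are at most $(Cn)^K$ outcomes. Choosing the most probable one gives a *non-random* step function $\gamma$ and an event $E_0$ such that
$$c\le\gamma\le C,\qquad\sum_{|I|=r_j}(\operatorname{osc}_{\tilde I}\gamma)^2\le\Lambda\nu_j\quad(j\le j_*),\qquad\mathrm P(E_0)\ge e^{-\Lambda K}.\tag{5}$$
On $E_0$ we have $c\le g\le C$ and $\|g-\gamma\|_2\le\Lambda K^{-\beta}$. This event involves only the splitting vectors of $\mathcal D_0,\dots,\mathcal D_{L-1}$.

**Step 3: moving the ball to $f^*$.** Put $h=f^*/\gamma$. Both $h$ and $\log h$ satisfy the oscillation bound in (5). Define $\tilde h(x)=h(\theta_D)$ for $x\in D\in\mathcal D_{j_*}$, and set
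$$dG'=\frac{\tilde h\,dG}{G(\tilde h)},\qquad g'=\sum_{D\in\mathcal D_L}G'(D)p_D,$$
where $G(\tilde h)=\int\tilde h\,dG$. On a dyadic arc $I$ of length $r_{j_*}$, we have $|G(\tilde h)g'-hg|\le g\operatorname{osc}_{\tilde I}h$. Also $hg-f^*=h(g-\gamma)$. Thus $\|G(\tilde h)g'-f^*\|_2\le\Lambda K^{-\beta}$ on $E_0$, and integration gives $|G(\tilde h)-1|\le\Lambda K^{-\beta}$. Hence, on $E_0$,
$$c\le g'\le C,\qquad\|g'-f^*\|_2\le\Lambda K^{-\beta}.\tag{6}$$

Inside the ring cells, the splitting vectors of $G'$ are $Y'_A\propto Y_AF_A(\tilde h)$. The splitting vectors of $\mathcal D_j$ are unchanged for $j\ge j_*$. The map $Y\mapsto Y'$ is invertible, by using $1/\tilde h$, and $F_A(\tilde h)$ depends only on the splitting vectors of $A$ and its descendants.

So, given the transformed vectors of deeper cells, the transformed vector of $D$ has the law in Lemma 1(b). We may take $o=o_D$, the oscillation of $\log h$ on the shadow of $D$. Let $\mathrm P'$ be the law of $Y'$. The density $d\mathrm P'/d\mathrm P$ is the product of these conditional densities. Integrating out $\mathcal D_0,\mathcal D_1,\dots$ in that order gives
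$$\mathrm E\,(d\mathrm P'/d\mathrm P)^2\le\exp\Big(4\sum_{j<j_*}\sum_{D\in\mathcal D_j}a_Do_D^2\Big).$$

Since $\bar g\le C$, at most $CH2^j$ cells $D\in\mathcal D_j$ have $\theta_D$ in a given dyadic arc of length $r_j$. By (4) and (5),
$$\sum_{D\in\mathcal D_j}a_Do_D^2\le\Lambda aH2^j\nu_j\le\Lambda\big(K^{2\beta-1}r_j^{2\beta-2}+r_j^{-1}\big)\le\Lambda K.$$
Let $E_1$ be the image of $E_0$ under $Y\mapsto Y'$. The Cauchy–Schwarz inequality now yields
$$\mathrm P(E_1)\ge\frac{\mathrm P(E_0)^2}{\mathrm E(d\mathrm P'/d\mathrm P)^2}\ge e^{-\Lambda K}.$$
In other words, on $E_1$ there are probability weights $(\pi_B)_{B\in\mathcal R}$, determined by the splitting vectors of $\mathcal D_0,\dots,\mathcal D_{L-1}$, such that (6) holds with $G'=\sum_B\pi_BF_B$.

**Step 4: the remaining variables.** Condition on a configuration in $E_1$. The splitting vectors of the strict ancestors of $\mathcal R$ are independent of it. Apply Lemma 1(c) to each of them, with $\epsilon=n^{-3}$ and with the proportions prescribed by $\pi$. By (4), with probability at least $e^{-\Lambda K}$,
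$$w_B\ge(1-1/n)\pi_B\quad\text{for all }B\in\mathcal R.$$
On this event $f\ge(1-1/n)\sum_{D\in\mathcal D_L}G'(D)f_D$.

The $f_D$ are independent of each other and of all the variables used so far. By (2) and Lemma 2(b), at each $\theta$ the last sum has conditional mean $g'(\theta)$ and conditional variance at most
$$Cg'(\theta)\max_DG'(D)/\ell_D\le C2^{-L}\le n^{-5}.$$
With conditional probability at least $1/2$, the sum is therefore within $1/n$ of $g'$ at all $n$ observations. By Jensen's inequality,
$$Z_n\ge e^{-\Lambda K}\,\mathrm E\Big\{\prod_i(g'/f^*)(\Theta_i)\,\Big|\,E_1\Big\}\ge\exp\Big\{-\Lambda K+\sum_i\xi(\Theta_i)\Big\},$$
where $\xi=\mathrm E\{\log(g'/f^*)\mid E_1\}$. By (6), both $-\int\xi f^*$ and $\int\xi^2f^*$ are at most $\Lambda K^{-2\beta}\le\Lambda K/n$. Chebyshev's inequality completes the proof. $\diamond$

### 4.2 Paths that are weakly close to a given density

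Let $T$ be an integer with $\log n\le T\le n$, and put $T_1=\lceil T\log n\rceil$. Call a dyadic arc *visible* if $n^{-60}\le|I|\le1$. For a visible arc with midpoint $\theta_I$, let $\psi_I(\theta)=(\theta-\theta_I)/|I|$ on $3I$ and $\psi_I=0$ elsewhere. Let $\Psi_T$ consist of

- the sums $\sum\pm\psi_I$ over at most $T_1$ visible arcs whose triples $3I$ are disjoint, and
- the indicators of unions of at most $T_1$ triples of visible arcs.

These functions are bounded by $3/2$, and $\log|\Psi_T|\le\Lambda T$. We measure weak closeness by
$$d_T(f)=\max_{\psi\in\Psi_T}\Big|\int\psi\,(f-f^*)\Big|.$$

**Proposition 2.** *Let $f^*$ be a density bounded by $b$, and let $1/n\le\eta\le1$. There are an event $\Omega$ with $\mathrm P(\Omega^c)\le Ce^{-T}$ and a non-random set of functions $\mathcal N$ with $\log|\mathcal N|\le\Lambda T$ such that the following hold on $\Omega\cap\{d_T(f)\le\eta\}$:*

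*(a) $\min_{g\in\mathcal N}\|f-g\|_1\le\Lambda\eta$;*

*(b) $T\eta\ge1/\Lambda$;*

*(c) $F(\mathcal C)\le\Lambda(T\eta^2)^{1/3}$.*

*Proof.* The event $\Omega$ is the intersection of the events constructed in Steps 1, 2 and 5. Deterministic conclusions are drawn on those events and under $d_T(f)\le\eta$.

**Step 1: a finite skeleton.** Call a cell $B$ *unbalanced* if $\max_{A\prec B}|4Y_A-1|>1/10$. Call it *irregular* if it is unbalanced or if $\mathrm{TV}(F_B,F_{0,B})>1/4$. We claim that
$$\mathrm P(B\text{ is irregular})\le Ce^{-ca_B}.\tag{7}$$
For unbalanced cells this follows from Lemma 1(a). For the second condition, iterate the inequality
$$\mathrm{TV}(F_B,F_{0,B})\le\tfrac12\sum_{A\prec B}|Y_A-\tfrac14|+\tfrac14\sum_{A\prec B}\mathrm{TV}(F_A,F_{0,A})$$
through $j_0=\lceil\log_4(1+a_B)\rceil$ levels. The result is a sum of independent terms. Its mean is at most $Cj_0/\sqrt{a_B}+\sqrt{\kappa_m}$, which is below $1/8$ when the level $m$ of $B$ is large. By Lemma 1(a) and Hoeffding's lemma, the centred sum is sub-Gaussian with variance parameter at most $C\sum_j4^{-j}/a_B+C4^{-j_0}\le C/a_B$. This proves (7).

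Disjoint cells are irregular independently, and distinct cells are unbalanced independently. Sum $\exp(\frac c2\sum_{B\in\mathcal F}a_B)$ over all finite families $\mathcal F$ of disjoint irregular cells, and over all finite families of unbalanced cells. The expectation is at most $2\prod_B(1+Ce^{-ca_B/2})$, which is finite because $\delta>1$. By Markov's inequality, outside probability $Ce^{-T}$,
$$\sum_{B\in\mathcal F}a_B\le CT\quad\text{for every family of either kind.}\tag{8}$$

In particular, all irregular cells have level less than $C_2T$, for an integer constant $C_2$. Let the *skeleton* $\mathcal S$ consist of the irregular cells, their ancestors, and the special cells of level less than $(C_2+1)T$. The irregular cells that contain no other irregular cell are disjoint, and each cell $B$ has at most $a_B/\alpha$ ancestors, itself included. Hence $|\mathcal S|\le CT$. As $\mathcal S$ is a rooted subtree, it has at most $e^{CT}$ possible values.

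A *leaf* is a cell outside $\mathcal S$ whose parent is in $\mathcal S$. The leaves partition the plane. No cell outside $\mathcal S$ is irregular, so all its splitting proportions lie in $[0.225,0.275]$.

We discard the special leaves and the ordinary leaves with $\ell_B<n^{-2}$. The former have total mass at most $C(0.275)^T\le C/n$. For the latter, $w_B\le5w_{B^\flat}$, and the shadows of the cells $B^\flat$ are covered by $CT$ triples of dyadic arcs of length $\asymp n^{-2}$. Since $d_T(f)\le\eta$,
$$\sum_{B\text{ discarded}}w_B\le C\eta.\tag{9}$$
The other leaves are *kept*. A cell is *active* if it lies $0,1,\dots,L-1$ levels below a kept leaf. These notions depend only on $\mathcal S$. By Lemma 2(a), active cells have $\ell_B\ge cn^{-46}$.

**Step 2: few arcs carry a large variance.** For a dyadic arc $I$, let $s_I^2=\sum\sigma_B^2$, the sum being over all proper cells with $I(B)=I$. We show that, outside probability $e^{-T}$, the bound $d_T(f)\le\eta$ implies
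$$\#\{I\text{ visible}:s_I>\eta/T\}\le\Lambda T.\tag{10}$$

By Lemma 2(a), two nested proper cells with the same value of $|I(B)|$ are fewer than $k_0$ levels apart, for a constant $k_0$. Fix a visible length $r$ and a residue modulo $k_0$. The proper cells with $|I(B)|=r$ and level in that residue class form a disjoint family $\mathcal B$.

Condition on the splitting vectors of all cells not contained in a member of $\mathcal B$. This fixes the weights $w_B$, $B\in\mathcal B$, and the restriction of $F$ to the rest of the plane. The measures $F_B$ remain independent with their prior laws. Let $t_I^2$ be the contribution of $\mathcal B$ to $s_I^2$.

If $I(B)=I$, then $\psi_I$ is linear on the shadow of $B$. Expand $X_B=\int\psi_I(f_B-p_B)$ as a martingale over the levels below $B$. By Lemma 2(d), its first increment has variance at least $c/a_B$. The function $\psi_I$ oscillates by at most $C2^{-j}$ on the shadow of a cell $j$ levels below $B$. So, by Minkowski's inequality, the corresponding increment has norm $\|\cdot\|_{(4)}$ at most $C2^{-j}/\sqrt{a_B}$. Thus
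$$\mathrm EX_B^2\ge c/a_B,\qquad\mathrm EX_B^4\le C/a_B^2.$$

The centred sum $X=\sum_{B\in\mathcal B,\,I(B)=I}w_BX_B$ therefore has variance at least $ct_I^2$ and fourth moment at most $Ct_I^4$. The Paley–Zygmund inequality, applied to $(X+z)^2$, shows that $|X+z|\ge ct_I$ with probability at least $c$, uniformly in $z\in\mathbb R$. Conditioning further on the other $F_B$, we conclude that $|\int\psi_I(f-f^*)|\ge ct_I$ with conditional probability at least $c$.

Divide the arcs of length $r$ into eight classes according to their position modulo eight. Within a class, no shadow from $\mathcal B$ meets two of the triples $3I$, so these integrals are conditionally independent. If the class has at least $T_1$ arcs, select those with the $T_1$ largest values of $t_I$, and let $t$ be the smallest selected value. Hoeffding's inequality gives $d_T(f)\ge cT_1t$, outside probability $e^{-cT_1}$. So fewer than $T_1$ arcs of the class have $t_I>C\eta/T_1$. A union bound over the $O(\log n)$ choices of length, residue and class proves (10).

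**Step 3: a large variance spreads to many smaller arcs.** Define
$$u_J^2=\sum_{B\text{ active},\ I(B)=J}\sigma_B^2,\qquad s=(\log n)^\delta\eta/T.$$
We claim that
$$\sum_{J:\,u_J>s}(u_J/s)^{2/3}\le\Lambda T.\tag{11}$$

Fix $J$ with $u_J>s$, and let $\mathcal B_J$ be the set of cells $B^\flat$ arising from the terms of $u_J^2$. These cells are proper and not irregular. Each arises at most twice, and $\sigma_{B^\flat}\ge c\sigma_B$. Hence $U^2=\sum_{B\in\mathcal B_J}\sigma_B^2$ satisfies $U\ge cu_J$. Also $U\le C$, because $\mathcal B_J$ is a union of $k_0$ disjoint families. Choose $j\ge0$ with $8^j\le(u_J/s)^2<8^{j+1}$. Since $s\ge n^{-2}$, we have $2^j\le Cn^{4/3}$.

Let $B\in\mathcal B_J$. Because $\mathrm{TV}(F_B,F_{0,B})\le1/4$, at least half of its descendants $D$ at $j$ levels below satisfy $w_D\ge4^{-j}w_B/2$. For each such $D$, assign the charge $16^{-j}\sigma_B^2$ to the arc $I(D)$. This charge is at most $4(1+j)^\delta\sigma_D^2$.

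The total charge is at least $4^{-j}U^2/2$. It falls on at most $C2^j$ arcs, which are visible, have length $\asymp2^{-j}|J|$, and lie in $CJ$. By Lemma 2(b), at most $C2^j$ of these descendants of one $B$ are assigned to a given arc. Each arc therefore receives at most $C8^{-j}U^2$.

It follows that at least $c2^j$ arcs receive at least $c8^{-j}U^2$. For these arcs,
$$s_I^2\ge cs^2(1+j)^{-\delta}>(\eta/T)^2.$$
A given $I$ arises in this way from at most $C\log n$ arcs $J$. As $2^j\asymp(u_J/s)^{2/3}$, (10) implies (11).

**Step 4: a partition of the circle.** Let $\langle p\rangle_I$ be the average of $p$ on $I$, and put
$$\tau(I)=|I|\sum_{B\text{ active}}\sigma_B^2\sum_{A\prec B}\int_I(p_A-\langle p_A\rangle_I)^2.$$
We show that $\tau(I)\le\Lambda s^2$ for all but $\Lambda T$ dyadic arcs. The crude bound $\tau(I)\le CLn^{92}|I|^2$ deals with $|I|\le n^{-50}$. It is thus enough to treat each of $O(\log n)$ lengths $r$ separately.

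Say that $B$ is *near* $I$ if $I$ meets $C(\log n)^2I(B)$. By Lemma 2(c) and $p_A\le4p_B$, the cells that are not near $I$ contribute less than $s^2$. We divide the near cells into two groups.

*Cells with $\ell_B>r$.* Let $\tau_J(I)$ be the contribution of those with $I(B)=J$. For given $I$, it is nonzero for at most $\Lambda$ arcs $J$. For given $J$, it is nonzero for at most $\Lambda|J|/r$ arcs $I$. The variation bound in Lemma 2(b) gives
$$\sum_{|I|=r}\tau_J(I)\le C_3u_J^2(r/|J|)^2.$$
The number of $I$ with $\tau_J(I)>C_3s^2$ is therefore zero if $u_J\le s$. Otherwise it is at most
$$\min\{\Lambda|J|/r,\ (u_J/s)^2(r/|J|)^2\}\le\Lambda(u_J/s)^{2/3}.$$
By (11), this group contributes at most $\Lambda s^2$ for all but $\Lambda T$ arcs.

*Cells with $\ell_B\le r$.* Each contributes at most $Cr\sigma_B^2/\ell_B$. Group them by their highest active ancestor $B^*$ with $\ell_{B^*}\le r$, allowing $B^*=B$. The descendants $j$ levels below $B^*$ satisfy $\sum\sigma_B^2\le(0.275)^j\sigma_{B^*}^2$. By Lemma 2(a), the group of $B^*$ contributes at most
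$$Cr\sum_{j\ge0}(0.825)^j\sigma_{B^*}^2/\ell_{B^*}\le Cr\sigma_{B^*}^2/\ell_{B^*},$$
and $I(B^*)$ is within distance $\Lambda r$ of $I$.

There are at most $\Lambda T$ arcs $I$ for which some $B^*$ is a leaf. For the other arcs, every $B^*$ has an active parent whose value of $\ell$ exceeds $r$, so $\ell_{B^*}\asymp r$. The contribution is then at most $C\sum_Ju_J^2$, the sum running over at most $\Lambda$ arcs of length $\asymp r$ within distance $\Lambda r$ of $I$. By (11), this is at most $\Lambda s^2$ for all but $\Lambda T$ arcs $I$.

Now start from the whole circle, and bisect every arc on which the bound for $\tau$ fails. This produces a dyadic partition $\mathcal P$ with
$$|\mathcal P|\le\Lambda T,\qquad\sum_{I\in\mathcal P}\tau(I)\le\Lambda Ts^2.\tag{12}$$

**Step 5: proof of (a).** There are at most $e^{\Lambda T}$ possible pairs $(\mathcal S,\mathcal P)$. We prove two probability bounds for each *fixed* pair, without conditioning on its occurrence, and then take a union bound. Write
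$$f=\sum_{B\text{ discarded}}w_Bf_B+\sum_{B\text{ kept}}w_Bp_B+\Delta+\Delta',\tag{13}$$
where
$$\Delta=\sum_{B\text{ active}}w_B\sum_{A\prec B}(Y_A-\tfrac14)p_A,\qquad\Delta'=\sum_Dw_D(f_D-p_D),$$
and $D$ ranges over the cells $L$ levels below the kept leaves. The sum defining $\Delta$ telescopes, so $\|\Delta\|_1\le2$.

First condition on the weights $w_D$, and suppose that $\max_Dw_D\le(0.275)^L$. This inequality holds for the realised skeleton. By (2) and Lemma 2, the conditional mean of $\|\Delta'\|_2^2$ is at most
$$C\sum_Dw_D^2/\ell_D\le Cn^2(0.825)^L\le n^{-4}.$$
Changing one $f_D$ changes $\|\Delta'\|_1$ by at most $2w_D$, and $\sum_Dw_D^2\le n^{-50}$. The bounded differences inequality gives $\|\Delta'\|_1\le1/n$, outside probability $e^{-n^2}$.

For $\Delta$, use the Hilbert norm $\|g\|_{\mathcal P}^2=\sum_{I\in\mathcal P}|I|\int_Ig^2$, which satisfies $\|g\|_1\le|\mathcal P|^{1/2}\|g\|_{\mathcal P}$. Let $\langle g\rangle_{\mathcal P}$ be the step function of averages of $g$ over $\mathcal P$. Set
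$$\varphi_A=p_A-\langle p_A\rangle_{\mathcal P},\qquad M=\Delta-\langle\Delta\rangle_{\mathcal P},\qquad V=\sum_{B\text{ active}}\sigma_B^2\sum_{A\prec B}\varphi_A\otimes\varphi_A.$$
We work in the finite-dimensional span of the $\varphi_A$, with inner product $(\cdot,\cdot)$. Note that $\operatorname{tr}V=\sum_{I\in\mathcal P}\tau(I)$.

Revealing parents before children and applying Lemma 1(a), we obtain $\mathrm E\exp\{(t,M)-\frac12(t,Vt)\}\le1$ for every $t$. We now use the method of mixtures (de la Peña, Lai and Shao, 2009). Integrating $t$ against the centred normal law with covariance $s^{-2}\mathbf I$ gives
$$\mathrm E\Big[\det(\mathbf I+V/s^2)^{-1/2}\exp\big\{\tfrac12(M,(V+s^2\mathbf I)^{-1}M)\big\}\Big]\le1.$$
Hence $(M,(V+s^2\mathbf I)^{-1}M)\le\operatorname{tr}V/s^2+2x$, outside probability $e^{-x}$. With $x=\Lambda T$ large enough, both bounds hold for all pairs at once, outside probability $Ce^{-T}$.

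For the realised pair, put $z=(V+s^2\mathbf I)^{-1}M$. Then $M=Vz+s^2z$, and (12) gives
$$(z,Vz)+s^2\|z\|_{\mathcal P}^2\le\Lambda T.$$
Thus $\|s^2z\|_{\mathcal P}\le\Lambda s\sqrt T$. Moreover, $Vz=\sum_{B,A}\sigma_B^2(\varphi_A,z)\varphi_A$, and
$$\sum_{B,A}\sigma_B^2\,|(\varphi_A,z)|\,\|\varphi_A\|_{\mathcal P}\le\{(z,Vz)\operatorname{tr}V\}^{1/2}\le\rho,$$
for a non-random $\rho=\Lambda Ts$. So $Vz$ lies in the convex hull of zero and the vectors $\pm\rho\varphi_A/\|\varphi_A\|_{\mathcal P}$ with $\varphi_A\neq0$.

Following Maurey's argument (Pisier, 1981), draw $T$ of these vectors independently according to the convex weights. Their average has mean square distance at most $\rho^2/T$ from $Vz$. There are at most $n^C$ vectors. Therefore $M$ is within $L^1$ distance $\Lambda Ts\le\Lambda\eta$ of one of at most $n^{CT}$ functions determined by $(\mathcal S,\mathcal P)$.

The step function $\langle\Delta\rangle_{\mathcal P}$ and the sum over kept leaves in (13) are described by $\Lambda T$ coefficients with absolute sum at most three. They can be covered to $L^1$ accuracy $1/n$ by $e^{\Lambda T}$ functions. Combining these sets over all pairs defines $\mathcal N$, and (9) completes the proof of (a).

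**Step 6: proof of (b).** Let $\mathcal J$ be the set of arcs $I(B)$ of the kept leaves. Since $|\mathcal J|\le CT$, (11) gives
$$\sum_{J\in\mathcal J}u_J^{2/3}\le\Lambda Ts^{2/3}\le\Lambda(T\eta^2)^{1/3}.\tag{14}$$

Call a cell *massive* if $w_B\ge n^{-2}$. A path from the root contains at most $C\log n$ massive cells that are not unbalanced, because each of them multiplies the mass by at most $0.275$. We claim that $\sum a_B\le\Lambda T$ over the massive cells of $\mathcal S$.

Consider first the massive cells that contain an irregular cell. Each lies on the path to an irregular cell $D$ that contains no other one, and these cells $D$ are disjoint. By (8), they contribute at most
$$\sum_{B\text{ unbalanced}}a_B+C\log n\sum_Da_D\le\Lambda T.$$
The remaining cells of $\mathcal S$ are special. Let $m^*$ be the largest level of a massive special cell in $\mathcal S$. The path to it contains at least $m^*-C\log n$ unbalanced cells, so (8) gives $(m^*-C\log n)_+^{1+\delta}\le CT$. The massive special cells therefore contribute at most $C(m^*+1)^{1+\delta}\le\Lambda T$. This proves the claim.

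The parent of a massive leaf is massive, so the same bound holds for massive leaves. We may assume that $\eta$ is below a small constant, since otherwise (b) is trivial. By (9), the massive kept leaves then have total mass at least $1/2$. Summing over them and using the Cauchy–Schwarz inequality,
$$\sum_{J\in\mathcal J}u_J^2\ge\sum_B\frac{w_B^2}{a_B}\ge\frac{(\sum_Bw_B)^2}{\sum_Ba_B}\ge\frac1{\Lambda T}.$$
Since $(\sum u_J^2)^{1/3}\le\sum u_J^{2/3}$, comparison with (14) proves (b).

**Step 7: proof of (c).** A kept leaf that meets $\mathcal C$ is proper. If its level is $m$, both its sides and $\ell_B$ are $\asymp2^{-m}$. Hence $m\le C\log n$ and $a_B\le\Lambda$. By comparing areas, at most $C/|J|$ such leaves have $I(B)=J$. Their total mass $W_J$ therefore satisfies $W_J\le\Lambda u_J|J|^{-1/2}$.

Consider the arcs with $W_J\ge6b|J|$. Testing against the indicator of the union of their triples gives
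$$\sum W_J\le\eta+3b\sum|J|\le\eta+\tfrac12\sum W_J,$$
so these arcs contribute at most $2\eta$. For every other arc,
$$W_J\le(6b|J|)^{1/3}\big(\Lambda u_J|J|^{-1/2}\big)^{2/3}\le\Lambda u_J^{2/3}.$$
Part (c) now follows from (9), (14) and $\eta\le(T\eta^2)^{1/3}$. $\diamond$

## 5 Posterior inference

*Proof of Theorem 1.* By Proposition 1, we can choose an integer $T$ with $n^{1/(2\beta+1)}\le T\le\Lambda n^{1/(2\beta+1)}$ such that $P^*(Z_n\ge e^{-T/2})\to1$ uniformly. We use two standard consequences (Ghosal, Ghosh and van der Vaart, 2000).

First, any event of prior probability at most $Ce^{-T}$ is negligible under the posterior. Indeed, by Fubini's theorem, its posterior probability multiplied by the indicator of $\{Z_n\ge e^{-T/2}\}$ has $P^*$-mean at most $Ce^{-T/2}$.

Second, let $\Psi$ be a non-random class of at most $e^{\Lambda T}$ functions bounded by $3/2$. Then the posterior concentrates on
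$$\max_{\psi\in\Psi}\Big|\int\psi(f-f^*)\Big|\le t,\qquad t=C\sqrt{(T+\log|\Psi|)/n}\le\Lambda\sqrt{T/n}.\tag{15}$$
To see this, consider the test that rejects when the empirical mean of some $\psi$ differs from $\int\psi f^*$ by more than $t/2$. By Hoeffding's inequality, it rejects with $P^*$-probability at most $e^{-T}$. It accepts with probability at most $e^{-T}$ under every $f$ that violates (15). The same application of Fubini's theorem, restricted to acceptance, proves the assertion.

Apply (15) to $\Psi_T$. The posterior concentrates on $d_T(f)\le\eta$, with $\eta=\Lambda\sqrt{T/n}$. It also concentrates on the event $\Omega$ of Proposition 2 for this $\eta$. Apply (15) once more, to $\{\operatorname{sign}(g-f^*):g\in\mathcal N\}$. If $g\in\mathcal N$ satisfies $\|f-g\|_1\le\Lambda\eta$, then
$$\|f-f^*\|_1\le2\|f-g\|_1+\int\operatorname{sign}(g-f^*)\,(f-f^*)\le\Lambda\sqrt{T/n}\le\Lambda n^{-\beta/(2\beta+1)}.$$
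This proves (a). On the same event, Proposition 2(c) gives
$$F(\mathcal C)\le\Lambda(T^2/n)^{1/3}\le\Lambda n^{-(2\beta-1)/(6\beta+3)},$$
which proves (c).

For (b) we use the prior mass comparison of Castillo (2008). Let $\beta=1$, so that $T\le\Lambda n^{1/3}$. Apply Proposition 2 with $\eta=\frac32n^{-1/3}(\log n)^{-\kappa}$. For large $\kappa$ its conclusion (b) is false, so $\Omega\cap\{d_T(f)\le\eta\}$ is empty. Since $d_T(f)\le\frac32\|f-f^*\|_1$,
$$\mathrm P\{\|f-f^*\|_1\le n^{-1/3}(\log n)^{-\kappa}\}\le Ce^{-T}.$$
This ball is therefore negligible under the posterior. All the estimates are uniform over $\mathcal H(\beta,b)$. $\diamond$

The proof shows that, with $P^*$-probability tending to one, the posterior mass outside the ball in Theorem 1(a) is at most $e^{-T/4}$. By convexity, the posterior mean density, which is the usual point estimate, also attains the minimax rate up to a logarithmic factor for every $\beta\le1$.

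## 6 Concluding remarks

Radial projection turns a Pólya tree with polynomial parameters into an adaptive prior. It replaces a logarithmic contraction rate by the minimax rate over the whole Hölder scale up to Lipschitz smoothness, and the exponent $1/3$ reached there cannot be improved at any smoother positive density. A limited range of adaptation also occurs when a Gaussian prior is rescaled by an estimated hyper-parameter (Szabó, van der Vaart and van Zanten, 2013). Here no such parameter is present in the prior, and an unidentified coordinate takes its place.

Theorem 1(c) has a consequence for computation. When the true density has smoothness above $1/2$, the planar posterior eventually leaves every fixed annulus. Approximations to the infinite tree that truncate it, or that use a fixed radial quadrature grid, therefore need separate justification in large samples.

We have not optimised the logarithmic factors, and we have not determined how the escaping mass is divided between the origin and infinity. The extension to higher-dimensional spheres also remains open. There, elongated cells in the normal tails have elongated shadows, and Lemma 2 would need an anisotropic replacement.
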